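\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\LS}{\textup{LevelSparse}}
\newcommand{\LSP}{\textup{LevelSparse}$^+$}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\pf}{\par\noindent\emph{Proof}: }
\newcommand{\done}{\hfill$\square$\par}

\begin{document}

\title{Sparsity without the Tree: Shortlisting Untied Loss Hotspots in Every Consistently Routed Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the localisation of at most $K$ lossy links, or hotspots, in an arbitrary network with known, consistent routing, such as routing on unique shortest paths. Unique recovery is impossible in general. We show that a short list of suspects can be recovered provided the hotspots are \emph{untied}, meaning that the paths which cross a hotspot differ in loss by at least $\Delta$ from those which avoid it. For any placement of the hotspots and any fixed schedule of independent probes on $m$ paths, a polynomial-time algorithm returns, with high probability, $O(M^3)$ links, or $O(M^2)$ if any two paths share at most one segment. Here $M\le K^2+1$ counts the distinct sets of hotspots crossed by the paths, so the bound does not grow with the network. Each untied hotspot lies on the same probe routes as some listed link, apart from $O(K^3\Delta^{-2}\log(m/\Delta))$ probes. The list size is optimal as a function of $M$, and the resolution is optimal for fixed $K\ge2$ and large $m$, up to constant factors. With ties, no short list need exist and finding a sparsest solution is W[1]-hard. Even then, if only the hotspots lose packets, $N$ probes give the path losses in polynomial time with mean squared error $O(K^3\log N/N)$.
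\end{abstract}

\section{Introduction}

An operator who sees loss on some end-to-end paths wants to know which links to inspect. How short can that list be made when neither the topology nor the routes can be chosen? The measurements give an underdetermined linear system for the link losses, and the usual remedy is to assume that only a few links are \emph{hotspots}.

Arya and Veitch \cite{av} worked out what this assumption delivers on a tree. There the minimal $\ell_1$ solution is a sparsest solution and is found in one pass. They left general networks to future work, and suggested approaching them through intersecting trees. They also identified an obstacle: a single branch node of small degree destroys the uniqueness of sparse solutions, already for two hotspots. A guarantee that covers every network and every placement must therefore allow more than one answer.

We ask, as in list decoding, for a \emph{shortlist} that contains the true hotspots and whose size depends only on their number $K$. For an arbitrary binary measurement matrix such a list can need $2^K-1$ entries. Routing matrices are special, however. If routing is \emph{consistent}, meaning that there is only one route from one link to another, then the paths through any link form one tree upstream of it and another downstream. We show that this is enough to obtain a list of polynomial size, with no condition on degrees, expansion, rank or placement.

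The one obstruction is a \emph{tie}, where a path that crosses a hotspot has nearly the same loss as a path that avoids it. Independently drawn loss rates of bounded density are unlikely to produce ties at a precision of order $K^{-4}$, as long as path losses stay bounded away from one. Our contributions are as follows, with $d=2$ if any two paths share at most one segment and $d=3$ otherwise.

\head{Recovery (Finding a shortlist from noisy probes):} Let $M\le K^2+1$ be the number of distinct sets of hotspots crossed by the $m$ paths. From any fixed schedule of independent probes, the polynomial-time algorithm \LSP{} returns $O(M^d)$ links with high probability. Every hotspot that is untied by a margin $\Delta$ is matched by a listed link on all but $O(K^3\Delta^{-2}\log(m/\Delta))$ probes (Theorem~1). Single probes per path are allowed, as is background loss of up to $\Delta/9$ per path. If the paths are sampled at random, the total number of probes needed for a given accuracy is independent of the size of the network (Corollary~1).

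\head{Uniqueness (How much ambiguity remains):} The order $M^d$ cannot be improved, for either value of $d$, and the resolution is optimal for fixed $K\ge2$ and large $m$. With ties, half of all links may have to be listed even for $K=2$ (Theorem~4).

\head{Hardness (Complexity of computing a sparse solution):} Given exact data without ties, one pass over the routing table reduces the problem to a size polynomial in $K$. With ties, finding a sparsest solution is NP-hard and W[1]-hard, even on unique shortest paths (Theorem~2). Ties do not obstruct the estimation of path losses, which is possible at the fast rate in polynomial time (Theorem~3).

\smallskip
Section~\ref{sec:rel} reviews earlier work. Section~\ref{sec:model} gives the model, the main theorem and the structure of consistent routing. Sections~\ref{sec:exact} and~\ref{sec:noise} treat the noiseless and noisy problems. Section~\ref{sec:comp} compares our algorithms with $\ell_1$ methods, and section~\ref{sec:lower} proves the lower bounds.

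\section{Related Work}\label{sec:rel}

The sparse recovery guarantees that we know for general networks need either control over the paths or a condition on the matrix. In \cite{xmt} the paths are random walks, and in \cite{wxmt,frantic} the measurements are designed. In \cite{fr} the routing matrix must define an expander. Other approaches identify the losses of link sequences instead of links \cite{lend}, or use the covariance of path losses over many measurement intervals \cite{nt}. Recent operational work selects among the possible explanations with a nonnegative Lasso \cite{wlcg}.

For sparse regression with an arbitrary design, the known efficient methods need an eigenvalue or similar condition to reach the fast rate. For estimators with sparse output this is unavoidable under a complexity assumption \cite{zwj}. Kelner et al.\ \cite{kkmr} handle designs with few outlying eigenvalues by enlarging the dictionary. We also enlarge the dictionary, using the routing instead of the spectrum.

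Several of our tools are borrowed. Lemma~1 is the observation behind the small VC dimension of shortest paths \cite{adfgw}. Lemma~2, and the examples showing that it is tight, parallel the counting of branching events in distance preservers \cite{ce,bodwin,bht}. Our forecasting step combines specialist experts \cite{fssw} with defensive forecasting \cite{vts}. The list size rests on Haussler's packing lemma \cite{haussler,mat}.

Apart from \cite{av}, the closest work is range tomography \cite{range}, which treats similar path losses as evidence of a shared bad link. Verification decoding \cite{lm,sudo} uses equal measurements in the same way on designed sparse matrices. That idea is not ours. What is new, to our knowledge, is that it yields a list of optimal order in every consistently routed network, and that this remains possible when no individual path loss can be measured accurately.

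\section{The Hotspot Problem in General Networks}\label{sec:model}

\subsection{Model Definition}

\head{Network Model}\quad We are given paths $P_1,\dots,P_m$, each a nonempty sequence of distinct links. The routing is \emph{consistent} if, whenever a link $e$ precedes a link $f$ on two paths, those paths coincide from $e$ to $f$. This holds for unique shortest paths in any directed or undirected graph, and is assumed throughout. It excludes load balancing over parallel routes.

The routing is \emph{non-fluttering} if, in addition, the links common to any two paths are consecutive on each. Trees have this property, as do unique shortest paths with symmetric lengths. We put
\[
\begin{array}{lll}
d=2, & \pi(s)=s^2 & \text{for non-fluttering routing,}\\
d=3, & \pi(s)=6s^3 & \text{otherwise.}
\end{array}
\]
The measurement matrix has $A_{je}=1$ if $e\in P_j$, and $A_{je}=0$ otherwise. Links with equal columns cannot be told apart.

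\head{Modelling Loss}\quad The hotspots form an unknown set $S$ with $|S|\le K$, where $K\ge1$. The \emph{trace} of path $j$ is $\tau_j=P_j\cap S$, and $M$ is the number of distinct traces. Each trace has an unknown \emph{level} $c(\tau)\in[0,1]$, with $c(\emptyset)=0$. Let $p_j$ be the loss probability of path $j$. We say that the \emph{background} is at most $h$ if
\[
|p_j-c(\tau_j)|\le h\quad\text{for all } j.
\]

In the \emph{standard model}, links drop packets independently with probabilities $b_e<1$. With the addloss $x_e=-\log(1-b_e)$ of \cite{av}, the path addlosses are $y=Ax$, and we take $c(\tau)=1-\exp(-\sum_{e\in\tau}x_e)$. The background is at most $h$ if, on each path, the links outside $S$ together drop at most a fraction $h$ of the packets. Theorems~1 and~3 do not need this product form.

A hotspot $e$ is \emph{$\Delta$-untied} if
\[
|c(\tau_i)-c(\tau_j)|\ge\Delta\quad\text{whenever } e\in P_i,\ e\notin P_j .
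\]
It is \emph{untied} if this holds for some $\Delta>0$.

\head{Modelling Probes}\quad A \emph{schedule} is a fixed sequence $j(1),\dots,j(N)$ of paths. Unprobed paths are discarded, so $m\le N$. We observe independent indicators $Z_t$, with $Z_t=1$ (probe $t$ is lost) having probability $p_{j(t)}$. Let $T(e)=\{t:e\in P_{j(t)}\}$, and let
\[
\dist(e,f)=|T(e)\,\triangle\, T(f)|
\]
be the number of probes routed over exactly one of $e$ and $f$.

\head{Theorem 1} \emph{Let the routing be consistent, let $0<\Delta,\delta<1$, and suppose that $|S|\le K$ and that the background is at most $\Delta/9$. Given the paths, the probes and $K,\Delta,\delta$, \LSP{} outputs a list of links such that, with probability at least $1-\delta$:}
\begin{enumerate}
\item \emph{the list has $O(M^d)$ members;}
\item \emph{every $\Delta$-untied hotspot is within distance}
\[
D=O\!\left(\frac{K^3}{\Delta^2}\log\frac{2m}{\Delta\delta}\right)
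\]
\emph{of a listed link.}
\end{enumerate}
\emph{The constants are absolute. The running time is polynomial in the input size and $1/\Delta$.}

\smallskip
The bound $D$ does not grow with $N$. If every path is probed more than $D$ times, the list contains the column of every $\Delta$-untied hotspot exactly.

\subsection{Structure of Consistent Routing}

\head{Lemma 1} \emph{$M\le K^2+1$.}
\pf A nonempty trace is determined by its first and last hotspots, since these determine the subpath between them. \done

\head{Lemma 2} \emph{Any $s$ rows of $A$ contain at most $\pi(s)$ distinct nonzero columns.}
\pf Number the chosen paths $1,\dots,s$. In the non-fluttering case, consider the columns whose first nonzero entry is in row $i$. The later paths meet $P_i$ in at most $s-i$ intervals. These cut $P_i$ into at most $2(s-i)+1$ pieces, and the piece determines the column. Summing over $i$ gives $s^2$.

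In general, it suffices to show that at most $6s^2$ columns occur along one path $P$. For another path $Q$, split $P\cap Q$ into \emph{runs} $X_1,\dots,X_r$. These are the maximal common subpaths traversed in the same direction, numbered along $P$. By consistency, $Q$ visits the runs in reverse order.

Suppose that a path $R$ contains $e\in X_a$ and $f\in X_b$, with $a<b$. Then $R$ follows either $P$ from $e$ to $f$, or $Q$ from $f$ to $e$. In both cases it contains all of $X_i$ for $a<i<b$.

For each of the $s$ paths $R$, mark the lowest and highest numbered runs that it meets. This marks at most $2s$ runs, including $X_1$ and $X_r$. An unmarked run is contained in $R$ if it lies between the two marks of $R$, and is otherwise disjoint from $R$. Hence all links in the runs between two consecutive marked runs have the same column. Over all $Q$, unmarked runs account for at most $2s(s-1)$ columns.

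The marked runs, over all $Q$, cut $P$ into at most $4s(s-1)+1$ pieces. If a link of $P$ lies in no unmarked run, its piece determines its column. The total is at most $6s(s-1)+1\le6s^2$. \done

\smallskip
The next lemma uses the two trees at a link $g$. For each path through $g$, write down the links before $g$, read backwards from $g$, and the links after $g$, read forwards. Sorting these words lexicographically gives an \emph{upstream order} and a \emph{downstream order} on the paths through $g$, with equal words ordered arbitrarily. A \emph{box at $g$} is a nonempty intersection of an interval of one order with an interval of the other. There are at most $m^4$ boxes at $g$, and they do not depend on $S$.

\head{Lemma 3} \emph{The paths through any link $g$ can be partitioned into at most $(2K+1)^2$ boxes at $g$, on each of which the trace is constant.}
\pf Let $e\ne g$ be a hotspot. All paths on which $e$ precedes $g$ take the same route from $e$ to $g$. If there are any, they are exactly the paths whose upstream word begins with one fixed word, so they form an interval of the upstream order. Likewise, the paths on which $e$ follows $g$ form an interval of the downstream order. These intervals cut each order into at most $2K+1$ pieces. Intersect the pieces of the two orders. \done

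\head{Lemma 4} \emph{In the standard model, fix $S$ and let the $x_e$, $e\in S$, be independent with densities at most $\phi$. Suppose that their sum along any path is at most $Y$. With probability at least $1-\delta$, every hotspot is $\Delta$-untied for $\Delta=\delta e^{-Y}/(\phi M^2)$.}
\pf Two distinct traces differ in some hotspot. Conditioning on the other hotspots shows that their addlosses are within $\eta$ with probability at most $2\phi\eta$. There are at most $M^2/2$ pairs, so take $\eta=\delta/(\phi M^2)$. Finally, $1-e^{-y}$ has slope at least $e^{-Y}$ on $[0,Y]$. \done

\section{The Noiseless Problem}\label{sec:exact}

In this section $y=Ax$ is known exactly, $x\ge0$ has support $S$, and every link lies on some path. Solutions are always required to be nonnegative.

\subsection{Regularisation without Ties}

\head{LevelSparse Algorithm}\\
\emph{Group the paths by their value $y_j$. Keep a link if it lies on no lossless path and, in each group, lies on all of the paths or on none. Output one kept link for each distinct column.}

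\smallskip
After sorting $y$, the test takes one pass over the routing table.

\head{LevelSparse Properties:}

\smallskip\noindent 1. \emph{Every untied hotspot is kept, and at most $\pi(M)$ links are output.}
\pf The first claim is the definition of untied. There are at most $M$ groups. Choose one path from each. A kept column is determined by its entries in these rows, so Lemma~2 applies. \done

\smallskip\noindent 2. \emph{If all hotspots are untied, a solution with at most $K^2$ lossy links can be found in polynomial time. One with at most $K$ lossy links can be found with $(2K)^{O(K)}$ further arithmetic operations.}
\pf On the output links the system has at most $K^2$ distinct nontrivial equations, and it is feasible by property~1. Take a basic feasible solution. For the second claim, try every linearly independent set of at most $K$ output columns. One succeeds by Carath\'eodory's theorem. \done

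\smallskip\noindent 3. \emph{Fix $S$. For almost all values of the $x_e$, $e\in S$, a set of at most $\pi(K)$ kept columns contains the hotspots and the support of every sparsest solution.}
\pf Let $V$ be the span of the columns in $S$, and let $r=\dim V\le K$. For almost all values, distinct traces have distinct levels, and $y$ lies in no span of columns that fails to contain $V$. The support of any solution then spans a space containing $V$. Some solution has at most $r$ nonzeros, so the support of every sparsest solution spans exactly $V$. Vectors in $V$ are determined by $r$ suitable rows, so $V$ contains at most $\pi(r)$ distinct nonzero columns. These are constant on paths of equal trace and vanish on lossless paths, so they are kept. \done

\subsection{Hardness with Ties}\label{sec:ties}

A \emph{ruler} is a line of links $u_1,\dots,u_{2q}$, measured by the $q+1$ paths $(u_t,\dots,u_{t+q-1})$, $1\le t\le q+1$, each with observed addloss $1$. Subtracting consecutive equations shows that its solutions are given by
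\begin{equation}\label{eq:ruler}
x_{u_{t+q}}=x_{u_t}\ \ (1\le t\le q),\qquad \sum_{t=1}^q x_{u_t}=1 .
\end{equation}
Two tied hotspots can thus slide along the ruler without changing any observation.

\head{Theorem 2} \emph{Deciding whether $Ax=y$, $x\ge0$ has a solution with at most $K$ nonzeros is NP-hard, and W[1]-hard with parameter $K$. This holds even if $y\in\{0,1\}^m$ and the paths are unique shortest paths in an undirected graph.}
\pf We first show how to copy loss from a ruler to a separate link $J$. For $1\le a\le b\le q$, add a \emph{connector} from the right end of $u_{a+q-1}$ to a fixed end of $J$. Measure the connector alone, with value $0$. Also measure the path formed by $u_{b+1},\dots,u_{a+q-1}$ (possibly no links), the connector and $J$, with value $1$. Given (\ref{eq:ruler}), this \emph{tap} imposes exactly
\begin{equation}\label{eq:tap}
x_J=x_{u_a}+\dots+x_{u_b}.
\end{equation}

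We reduce from Multicoloured Clique, which is NP-hard and W[1]-hard \cite{fhrv}. The input is a graph with vertex classes $V_1,\dots,V_k$, and we seek a clique with one vertex in each class. We may assume that $k\ge2$ and that every two classes are joined by an edge.

Create disjoint links $J_v$ and $J_\eta$ for the vertices $v$ and the edges $\eta$. For each ordered pair $i\ne j$, create a ruler whose positions $1,\dots,q$ list the edges between $V_i$ and $V_j$, sorted by their endpoint in $V_i$. Tap each position to the link of its edge. Tap each maximal block of positions with a common endpoint $v\in V_i$ to $J_v$. Put $K=k+5\binom k2$.

A clique gives a solution with $K$ nonzeros. Put addloss $1$ on the links of its vertices and edges, and on the two ruler links at the position of its edge in each ruler.

Conversely, by (\ref{eq:ruler}) and (\ref{eq:tap}), any solution has at least two lossy links in each ruler, one lossy edge link for each pair of classes, and one lossy vertex link for each class. These counts sum to $K$, so they are exact in a solution with at most $K$ nonzeros. If $J_\eta$ is lossy, then so is its position in both of its rulers, and hence so are the links of both endpoints of $\eta$. The lossy vertex links therefore form a clique.

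Finally, give all connectors the same length, greater than the total number of other links, and give those links length $1$. At most one connector joins a given ruler to a given $J$. Each measured path uses at most one connector, and any other simple route with the same endpoints uses at least two more. The measured paths are thus unique shortest paths. \done

\section{The Noisy Problem}\label{sec:noise}

With a few probes per path, grouping paths by their measured loss is useless. Probes must be pooled across paths of equal trace, although the traces are unknown. \LSP{} does this in three steps. The first estimates levels accurately on the probes through each link, the second makes the estimates accurate overall, and the third applies a tolerant form of the \LS{} test.

Let $0<h\le1$ be a rational bound on the background. Write $\bar p_t=p_{j(t)}$ and $\bar c_t=c(\tau_{j(t)})$, and define
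\[
\psi(u)=\sgn(u)\,[\,|u|-2h\,]^+,\qquad \rho(u)=[\,|u|-3h\,]^+ ,
\]
where $[u]^+=\max(u,0)$. Both functions are $1$-Lipschitz. Let $G$ contain one link for each distinct nonzero column of $A$. By Lemma~2, $|G|\le6m^3$.

\subsection{Local Estimation}

A \emph{bettor} is a pair $(B,\gamma)$, where $B$ is a box at a link of $G$ and $\gamma\in[0,1]$ is a multiple of $h$. It represents the claim that the paths in $B$ have loss close to $\gamma$. The number of bettors is $W\le12m^7/h$. Put
\[
E=\left\lceil 8(2K+1)^2\log(2W)+8\log(|G|/\delta)\right\rceil .
\]

\head{Step 1 (Forecast)}\\
\emph{Give each bettor wealth $w_{B,\gamma}=1$. For $t=1,\dots,N$, choose $r_t\in\{0,1/N,\dots,1\}$ to minimise $|F_t(r_t)|$, where}
\[
F_t(r)=\sum_{(B,\gamma):\,j(t)\in B} w_{B,\gamma}\,\psi(\gamma-r).
\]
\emph{Then multiply the wealth of each bettor with $j(t)\in B$ by}
\[
1+\tfrac14\psi(\gamma-r_t)(Z_t-r_t).
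\]

\noindent\textbf{Property 1} \emph{With probability at least $1-\delta$,}
\begin{equation}\label{eq:local}
\sum_{t\in T(g)}\rho(r_t-\bar c_t)^2\le E\quad\text{\emph{for every link} } g .
\end{equation}
\pf We show that no bettor becomes rich, whereas poor forecasts would enrich a correct bettor.

All wealths stay positive. The function $F_t$ is continuous and $F_t(0)\ge0\ge F_t(1)$, so it has a root in $[0,1]$. Its Lipschitz constant is at most the current total wealth $\Omega$, so $|F_t(r_t)|\le\Omega/N$. Round $t$ changes the total by $\frac14F_t(r_t)(Z_t-r_t)\le\Omega/(4N)$. The total therefore never exceeds $(1+\frac1{4N})^NW\le2W$.

Fix $g\in G$ and take the partition of Lemma~3. Pair each of its boxes with the level of its trace, rounded down to a multiple of $h$. This selects at most $(2K+1)^2$ bettors, and exactly one of them bets on each $t\in T(g)$. Let $\gamma_t$ be its value, and put
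\[
a_t=\psi(\gamma_t-r_t),\qquad \theta_t=\tfrac14a_t(Z_t-r_t).
\]
The product of the final wealths of the selected bettors is
\begin{equation}\label{eq:wealth}
\prod_{t\in T(g)}(1+\theta_t)\le(2W)^{(2K+1)^2}.
\end{equation}

Since $|\gamma_t-\bar p_t|\le2h$, we have $a_t(\bar p_t-r_t)\ge a_t^2$. Both $r_t$ and $a_t$ are determined by $Z_1,\dots,Z_{t-1}$. Also $(1+\theta)^{-1}\le1-\theta+2\theta^2$ for $\theta\ge-\frac12$. Hence
\[
\mathbb E\left[\frac1{1+\theta_t}\,\Big|\,Z_1,\dots,Z_{t-1}\right]
\le1-\frac{a_t^2}4+\frac{a_t^2}8\le e^{-a_t^2/8}.
\]
It follows that $\prod_{t\in T(g)}e^{a_t^2/8}/(1+\theta_t)$ has mean at most $1$. By Markov's inequality it exceeds $|G|/\delta$ with probability at most $\delta/|G|$. Otherwise (\ref{eq:wealth}) gives $\sum_{t\in T(g)}a_t^2\le E$.

Finally, $|\gamma_t-\bar c_t|\le h$ implies $|a_t|\ge\rho(r_t-\bar c_t)$. A union bound over $G$ covers every nonempty set $T(g)$. \done

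\subsection{Global Estimation}

Call a probe \emph{hot} if its path contains a hotspot, and \emph{clean} otherwise. The hot probes are covered by at most $K$ sets $T(e)$, so (\ref{eq:local}) bounds their total error. The clean probes need not be covered by few links, and small errors at many different links could add up. A linear program removes these errors.

\head{Step 2 (Trim)}\\
\emph{Let $v_t=\rho(r_t)^2$. Find $\xi\in[0,1]^N$ maximising $\sum_t\xi_tv_t$ subject to}
\[
\sum_{t\in T(g)}\xi_tv_t\le E\quad\text{\emph{for all} } g\in G .
\]
\emph{Output the estimates $\hat c_t=r_t-\xi_t\rho(r_t)$.}

\head{Property 2} \emph{If (\ref{eq:local}) holds, then}
\begin{equation}\label{eq:global}
\sum_{t=1}^N\rho(\hat c_t-\bar c_t)^2\le5KE .
\end{equation}
\pf Summing (\ref{eq:local}) and the constraints over the hotspots gives
\[
\sum_{\rm hot}\rho(r_t-\bar c_t)^2\le KE,\qquad \sum_{\rm hot}\xi_tv_t\le KE .
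\]
Since $\rho$ is $1$-Lipschitz, $\rho(\hat c_t-\bar c_t)^2\le2\rho(r_t-\bar c_t)^2+2\xi_tv_t$. The hot probes therefore contribute at most $4KE$ to (\ref{eq:global}).

Clean probes have $\bar c_t=0$. By (\ref{eq:local}), their indicator vector is feasible for the linear program. Optimality gives $\sum_t\xi_tv_t\ge\sum_{\rm clean}v_t$, and so
\[
\sum_{\rm clean}(1-\xi_t)v_t\le\sum_{\rm hot}\xi_tv_t\le KE .
\]
For a clean probe $\rho(\hat c_t)^2=(1-\xi_t)^2v_t\le(1-\xi_t)v_t$. The clean probes thus contribute at most $KE$. \done

\smallskip
Nothing so far has required the hotspots to be untied.

\head{Theorem 3} \emph{Let the routing be consistent, with $|S|\le K$ and no background. For any levels and any schedule, Steps~1 and~2 with $h=1/N$ run in polynomial time and give, with probability at least $1-\delta$,}
\[
\frac1N\sum_{t=1}^N(\hat c_t-\bar p_t)^2=O\!\left(\frac{K^3\log(2N/\delta)}N\right).
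\]
\pf Here $\bar p_t=\bar c_t$ and $W\le12N^8$. Apply (\ref{eq:global}) and $u^2\le2\rho(u)^2+18h^2$. There are polynomially many bettors, and all update factors have a common denominator of polynomial bit length. The wealths and the linear program therefore have polynomial size. \done

\subsection{The Shortlist}

Now take $h=\Delta/9$ and put $\beta=5KE/h^2$.

\head{Step 3 (Shortlist)}\\
\emph{Divide the probes into bins according to $\lfloor\hat c_t/h\rfloor$. Call a link $f$ a suspect if}
\begin{equation}\label{eq:suspect}
\sum_{\text{bins }I}\min\{|I\cap T(f)|,\ |I\setminus T(f)|\}\le\beta .
\end{equation}
\emph{Output a maximal set of suspects whose pairwise distances exceed $7\beta$, chosen greedily.}

\smallskip
Call probe $t$ \emph{good} if $|\hat c_t-\bar c_t|\le4h$, and \emph{bad} otherwise. Each bad probe contributes more than $h^2$ to the sum in (\ref{eq:global}). If (\ref{eq:global}) holds, there are therefore at most $\beta$ bad probes.

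\head{Property 3} \emph{If (\ref{eq:global}) holds, every $\Delta$-untied hotspot $e$ is within distance $7\beta$ of a listed link.}
\pf Two good probes in one bin have levels that differ by less than $9h=\Delta$. So $T(e)$ contains all the good probes of a bin or none of them. Each term of (\ref{eq:suspect}) is then at most the number of bad probes in its bin, and $e$ is a suspect. The claim follows from the maximality of the list. \done

\smallskip
To bound the size of the list we use the following form of the packing lemma \cite{haussler}, \cite[Lemma 5.14]{mat}.

\head{Packing Lemma} \emph{Let $d>1$. Suppose that a family of subsets of a finite set has at most $Cs^d$ distinct intersections with any $s\ge1$ points. Let $\nu$ be a probability measure on the set, and let $0<\lambda\le1$. Any subfamily whose pairwise symmetric differences have measure at least $\lambda$ has $O(\lambda^{-d})$ members, with a constant depending only on $C$ and $d$.}

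\smallskip
The lemma is usually stated for the uniform measure. The rational measure used below reduces to that case by duplicating points.

\head{Property 4} \emph{If (\ref{eq:global}) holds, the list has $O(M^d)$ members.}
\pf Call the set of good probes in a bin a \emph{cell}, if it is nonempty. Good probes of level $c$ have estimates in $[c-4h,c+4h]$, which meets at most nine bins. There are thus at most $9M$ cells.

Let $f$ and $f'$ be distinct listed links. By (\ref{eq:suspect}) there are unions of bins $U$ and $U'$ with $|T(f)\triangle U|\le\beta$ and $|T(f')\triangle U'|\le\beta$. The union of bins $U\triangle U'$ contains more than $5\beta$ probes, and so more than $4\beta$ good probes. At most $2\beta$ of these lie outside $T(f)\triangle T(f')$. Some cell therefore has more than half of its probes in $T(f)\triangle T(f')$.

Let $\nu$ choose a cell uniformly, and then a probe uniformly within it. We have shown that
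\[
\nu\big(T(f)\triangle T(f')\big)\ge\frac1{18M}
\]
for all distinct listed links. By Lemma~2, the sets $T(f)$ have at most $\pi(s)+1\le7s^d$ distinct intersections with any $s$ probes. Apply the Packing Lemma. \done

\smallskip\noindent\emph{Proof of Theorem 1}: Combine Properties 1--4, with $D=7\beta$. Since $W\le108m^7/\Delta$, this has the stated order. The running time is bounded as in Theorem~3. \done

\subsection{Sampling the Paths}

Most paths need not be probed at all. Let $\mu$ be any distribution on the paths of a consistently routed network, for instance the distribution of its traffic.

\head{Corollary 1} \emph{Under the assumptions of Theorem~1, let $0<\varepsilon<1$ and send one probe along each of}
\[
N\ge C\,\frac{K^3}{\varepsilon\Delta^2}\log\frac{2K}{\varepsilon\Delta\delta}
\]
\emph{paths drawn independently from $\mu$, where $C$ is an absolute constant. With probability at least $1-2\delta$, the list has $O(M^d)$ members, and each $\Delta$-untied hotspot $e$ has a listed link $f$ such that the paths containing exactly one of $e,f$ have measure at most $\varepsilon$.}
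\pf Condition on the schedule and apply Theorem~1 to the at most $N$ probed paths. For large $C$ we have $D\le\varepsilon N/2$.

Let $X_{ef}$ be the set of paths containing exactly one of $e,f$, and let $\hat\mu$ be the empirical measure. By Lemma~2, these sets have at most $H=(48N^3+1)^2$ intersections with any $2N$ paths. Vapnik's inequality \cite{ast} then states that, outside an event of probability $4He^{-\eta^2N/4}$, all of them satisfy $\mu(X)-\hat\mu(X)\le\eta\sqrt{\mu(X)}$. Take $\eta=\sqrt\varepsilon/2$. For large $C$ the exceptional probability is at most $\delta$. Outside that event, $\mu(X_{ef})>\varepsilon$ implies $\dist(e,f)>\varepsilon N/2\ge D$. \done

\section{Comparisons}\label{sec:comp}

On a tree, minimising $\|x\|_1$ gives a sparsest solution \cite{av}. In a general network it does not even give a shortlist. Take $q\ge2$, a path $(u_1,\dots,u_q,e)$, and $q$ paths $(u_i,v_i,f)$, where each $v_i$ is a private link. This routing is non-fluttering. Let the only hotspots be $e$ and $f$, with addlosses $1$ and $2$, so that both are untied.

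Every solution has $x_f=2-\alpha$ and $x_{u_i}+x_{v_i}=\alpha$ for some $\alpha\in[0,2]$. Its norm is
\[
3+(q-1)\alpha-\sum_ix_{u_i}\ \ge\ 3+(q-1)\alpha-\min(1,q\alpha).
\]
The unique minimiser has $\alpha=x_{u_i}=1/q$ and $x_e=0$. It misses a hotspot and reports $q$ lossless links as lossy. \LS{} returns exactly $\{e,f\}$.

For noisy data, the standard guarantee for the Lasso on an unrestricted design is a mean squared error of order $\|x\|_1\sqrt{\log n/N}$, where $n$ is the number of columns. Theorem~3 has order $\log N/N$ for fixed $K$ on every consistent routing matrix. It estimates path losses without producing a sparse link vector, so it conflicts neither with Theorem~2 nor with \cite{zwj}.

\section{Lower Bounds}\label{sec:lower}

Fix a network and a family of loss states in the standard model, with no background. A method \emph{achieves $(L,D)$}, for integers $L\ge1$ and $D\ge0$, if for every schedule and every state in the family the following holds with probability at least $\frac12$: it outputs at most $L$ links, and every hotspot is within distance $D$ of one of them. Its running time is unrestricted.

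\head{Theorem 4}
\begin{enumerate}
\item \emph{Let $q\ge2$ and $d\in\{2,3\}$. There is a consistent routing, non-fluttering if $d=2$, with a family of untied states having $K=M=dq$, on which $L\ge\frac12(M/d)^d$ for every $D$.}
\item \emph{Let $m\ge2$ and $0<\Delta\le\frac14$. There is a tree with $m$ paths, with a family of states having two $\Delta$-untied hotspots, on which}
\[
D+1\ge\frac1{8\Delta^2}\log\frac m{4L}.
\]
\item \emph{On a ruler with $2q$ links and two possibly tied hotspots, $L\ge q$ for every $D$.}
\end{enumerate}
\pf Probe every path $D+1$ times. In each construction below no other link has the same column as a hotspot, so a successful list contains the hotspots themselves.

\smallskip
1) Take disjoint directed links indexed by $z\in\{1,\dots,q\}^d$. For each coordinate $i$ and value $a$, let path $(i,a)$ visit all links with $z_i=a$, joined by private links. For $d=2$, two paths share at most one link, and any visiting order will do.

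For $d=3$, let path $(i,a)$ visit its links in increasing order of $z_{i+1}-z_{i+2}$, with indices modulo $3$ and equal values ordered arbitrarily. Paths with the same $i$ are disjoint. The links shared by $(i,a)$ and $(i+1,b)$ differ only in $z_{i+2}$. The first path visits them in decreasing order of that coordinate, and the second in increasing order. No two links occur in the same order on two paths, so the routing is consistent.

Choose distinct positive numbers $y_{(i,a)}$ with $\sum_ay_{(i,a)}=1$ for each $i$. The solutions supported on the indexed links form a polytope. It contains the strictly positive point $x_z=\prod_iy_{(i,z_i)}$, so each link $z$ is lossy at some vertex. Take the vertices as the states. Each has at most $dq$ hotspots. All path losses are distinct, so $M=dq$ and every hotspot is $\Delta$-untied, with one $\Delta$ for the whole family.

All these states give the same distribution of observations. Under it, for each $z$, the list has size at most $L$ and contains $z$ with probability at least $\frac12$. Summing over $z$ gives $L\ge q^d/2$.

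\smallskip
2) Take a top link with loss probability $\frac12$, followed by $m$ leaf links. In state $j$, leaf $j$ is also lossy and raises the loss of its path to $\frac12+\Delta$. Let $\mathbb P_j$ be the law of the observations, and let $\mathbb P_0$ be their law when no leaf is lossy. The relative entropy of $\mathbb P_j$ from $\mathbb P_0$ is at most $4(D+1)\Delta^2$.

We may assume $L<m$. Let $\mathcal E_j$ be the event that the list has size at most $L$ and contains leaf $j$. Some $j$ has $\mathbb P_0(\mathcal E_j)\le L/m$, while $\mathbb P_j(\mathcal E_j)\ge\frac12$. The data processing inequality gives
\[
4(D+1)\Delta^2\ge\tfrac12\log(m/L)-\log2 ,
\]
which is the claim.

\smallskip
3) For $1\le t\le q$, put addloss $1$ on $u_t$ and $u_{t+q}$. By (\ref{eq:ruler}), these $q$ states give the same distribution of observations. Their hotspots cover all $2q$ links, so summing as in part~1 gives $L\ge q$. \done

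\smallskip
The argument of part~1 also shows why routing matters. Take the matrix with $K$ rows and all $2^K-1$ nonzero binary columns, and any $y$ with distinct positive entries. There is a strictly positive solution, so every column is a hotspot in some untied solution with at most $K$ nonzeros.

\section{Conclusion}

In a general network, sparsity cannot be expected to single out the true hotspots. Under consistent routing it does confine the untied ones, up to the resolution of the probes, to a list whose size is bounded independently of the network. The list can be computed in polynomial time from probes spread thinly over many paths. The absence of ties is needed for this, since with ties both the ambiguity and the computational difficulty return.

Two gaps remain. The list size is optimal in terms of $M$, but in terms of $K$ alone our bounds are $\Omega(K^d)$ and $O(K^{2d})$. Exact generic data attain the smaller order, and we do not know whether polynomially many probes and polynomial time can. We also do not know whether the factor $K^3$ in the resolution is needed. Finally, the constants and running time of \LSP{} have not been optimised, and we have not tested it on measurements.

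\end{document}
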